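# Segment Coverage in Learned Index Structures: Exact and Distribution-Free Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learned indexes store an error-bounded piecewise linear approximation ($\epsilon$-PLA) of the map from keys to ranks. Their size depends on the number of keys that one segment covers. For i.i.d. keys, Qin et al. gave a lower bound $\Omega(\kappa\epsilon^2)$ on this coverage, with a data-dependent $\kappa$. Chen and Zhang later identified the leading constant as $\epsilon\to\infty$ for positive Lipschitz densities. We determine the large-sample coverage *exactly, for every $\epsilon\ge1$ and every density*, for the optimal algorithm and two greedy algorithms. The answer is an explicit integral that does not depend on the density. For the optimal algorithm it lies between $\kappa_{\mathsf O}\epsilon^2$ and $\kappa_{\mathsf O}(\epsilon+2)^2$, where $\kappa_{\mathsf O}\approx3.538$. We also prove that no continuous distribution achieves a larger leading constant, and that without a density the coverage can fall to $\Theta(\epsilon)$.

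## I. Introduction

A learned index [1] predicts the rank of a query key and then searches near the prediction. The PGM-Index [2] and the FITing-Tree [3] make this prediction with line segments whose error is at most $\epsilon$. The more keys a segment covers, the smaller the index.

Qin et al. [5] studied this coverage for i.i.d. keys, aiming at a theory that includes small $\epsilon$, general distributions and greedy algorithms. The sharpest later results that we know of are due to Chen [6] and to Chen and Zhang [7]. They show that the leading constants for unrestricted lines and for lines anchored at a data point are

$$\kappa_{\mathsf O}=\frac{40\zeta(3)}{\pi^2}-\frac43\approx3.5384,\qquad \kappa_{\mathsf S}=\frac{21\zeta(3)}{\pi^2}\approx2.5577.$$

These are limits as $\epsilon\to\infty$, and for i.i.d. keys they require a regular density. Table I compares the results.

**Table I. Results on segment coverage.**

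| Work | Result | Assumptions | Algorithms |
|---|---|---|---|
| [2] | At least $2\epsilon$ | None | Optimal |
| [4] | Order $\epsilon^2$ | I.i.d. gaps, large $\epsilon$ | Fixed slope, optimal |
| [5] | $\Omega(\kappa\epsilon^2)$, with $0.303\epsilon^2$ for uniform keys | Nearly linear quantiles, density bounded below | Optimal, greedy |
| [6], [7] | Leading constants as $\epsilon\to\infty$ | I.i.d. gaps, or a positive Lipschitz density | Optimal, greedy |
| **This paper** | **Exact value for every $\epsilon\ge1$** | **Any density** | Optimal, greedy |

Two questions remain. ***What is the coverage at a given $\epsilon$? How far can the key distribution change it?*** Our contributions answer both.

**C1:** We find the exact law of the segment length for uniform keys, for OptimalPLA ($\mathsf O$), SwingFilter ($\mathsf S$) and GreedyPLA ($\mathsf G$) (Theorems 3 and 10). Its mean $C_{\mathcal A}(\epsilon)$ is the limiting number of keys per segment under *every* density (Theorem 8).

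**C2:** We prove that, for every $\epsilon\ge1$,

$$\begin{aligned}
\kappa_{\mathsf O}\epsilon^2&\le C_{\mathsf O}(\epsilon)\le\kappa_{\mathsf O}(\epsilon+2)^2,\\
\kappa_{\mathsf S}\epsilon^2&\le C_{\mathsf S}(\epsilon)\le\kappa_{\mathsf S}(\epsilon+2)^2,\\
\kappa_{\mathsf S}(\epsilon-\tfrac12)^2&\le C_{\mathsf G}(\epsilon)\le\kappa_{\mathsf S}(\epsilon+2)^2
\end{aligned}\tag{1}$$

(Theorems 7 and 10). Thus the bound of [5] holds with a universal and best possible constant.

**C3:** For all continuous distributions, we give a finite-sample bound and prove that $\kappa_{\mathsf O}$ cannot be exceeded asymptotically. We also exhibit one with only linear coverage (Theorem 9).

Section II recalls the algorithms and the earlier bounds. Section III contains the results and proofs. Section IV discusses related work, and Section V concludes.

## II. Preliminaries

### A. Error-bounded Piecewise Linear Approximation

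Unless stated otherwise, $\epsilon\ge1$ is a real number.

**Definition 1 ($\epsilon$-PLA).** Let $k_1<\dots<k_n$ be keys. A block of consecutive keys is *coverable* if some affine function $\ell$ satisfies $|\ell(k_i)-i|\le\epsilon$ throughout the block. An $\epsilon$-PLA is a partition into coverable blocks, called segments, with one such function for each.

### B. $\epsilon$-PLA Fitting Algorithms

Each algorithm extends its current segment as far as possible and starts the next segment at the first rejected key. They differ in the lines they allow.

- **OptimalPLA** [9], [11] allows every line. It minimizes the number of segments.
- **SwingFilter** [10] allows lines through the segment's first point.
- **GreedyPLA** [11] allows lines through the midpoint of its first two points.

These are the versions described in [5]. All three are invariant under increasing affine maps of the keys. We write $M_n^{\mathcal A}$ for the number of segments that algorithm $\mathcal A$ produces on $n$ keys.

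### C. Limitations of Existing Theoretical Results

The general theorem of [5] concerns the first segment. Over that segment's possible range, it assumes that the density is bounded below and that the rescaled quantile function is within $\gamma$ of a fixed line.

The bottom-layer results of [7, Theorem 3.1 and Corollary 3.2] replace the keys by a Brownian path, and so require $\epsilon\to\infty$. Their key model has a Lipschitz density bounded away from zero on a compact interval. This excludes, for example, the normal and lognormal distributions benchmarked in [5].

## III. Exact Segment Coverage

The argument has three stages.

➊ Section III-A fixes the model, and Section III-B solves it for uniform keys.

➋ Section III-C passes to arbitrary distributions.

➌ Section III-D evaluates the greedy algorithms.

### A. Segment Coverage and Key Assumptions

The keys are the order statistics $K_{(1)}<\dots<K_{(n)}$ of i.i.d. samples $K_1,\dots,K_n$ with a continuous distribution function $F$. Uniform keys are, up to a random affine map, partial sums of exponential variables. This motivates the following definition.

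**Definition 2 (Segment Coverage).** Let $0=x_0<x_1<\cdots$ have i.i.d. exponential gaps of mean one. Let $I_{\mathcal A}$ be the number of keys in the first segment that $\mathcal A$ builds on this sequence. For $0<z\le1$, put

$$\Psi_{\mathcal A}(z)=\sum_{m\ge0}z^m\Pr(I_{\mathcal A}>m),\qquad C_{\mathcal A}(\epsilon)=\mathbf E[I_{\mathcal A}]=\Psi_{\mathcal A}(1).$$

**Remarks.** The sum $\sum_i i\Pr(I\ge i)$ used in [5, Eq. (2)] equals $\mathbf E[I(I+1)/2]$. We work with the mean itself, which is smaller and is the quantity that governs the index size.

### B. Segment Coverage for Uniform Keys

Put $h=2\epsilon$ and $w=h+1$. For $\lambda>0$ and $x\ge0$, define

$$W(x)=\sum_{k=0}^{\lfloor x\rfloor}\frac{(-\lambda z(x-k))^k}{k!}e^{\lambda(x-k)},\quad V(x)=\int_0^xW(t)\,dt,\quad R(x)=\int_0^xW(t)W(x-t)\,dt.$$

All three are set to zero for $x<0$. Suppressing $\lambda$ and $z$ in the notation, let

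$$u(y)=\frac{W(y)}{W(w)},\quad A=u(h)+\lambda\big(u(h)V(w)-V(h)\big),\quad B(y)=\frac{u(y)R(w)-R(y)}{W(w)}.$$

**Theorem 3 (Exact Law for Uniform Keys).** For $0<z\le1$,

$$\Psi_{\mathsf O}(z)=1+z\int_0^\infty A^2B(0)\,d\lambda.\tag{2}$$

In particular, $z=1$ gives $C_{\mathsf O}(\epsilon)$.

*Proof.* We first interpret $A$ and $B$, and then decompose according to the largest feasible slope.

*Step 1: an exit problem.* Let $N$ be a Poisson process of rate $\lambda$, and let $Y_t=y+t-N_t$ with $y\in[0,w]$. Let $\sigma$ be the first time that $Y_t=w$ or $Y_t<0$, and let $U=\{Y_\sigma=w\}$. An interval of length $w$ without jumps forces an exit, so $\sigma$ has an exponential tail.

With $\mathcal Lf(x)=f'(x)+\lambda(zf(x-1)-f(x))$, Dynkin's formula reads

$$f(y)=\mathbf E_y[z^{N_\sigma}f(Y_\sigma)]-\mathbf E_y\int_0^\sigma z^{N_t}\mathcal Lf(Y_t)\,dt.\tag{3}$$

It applies when $f$ is bounded on $[-1,w]$, and continuous and piecewise $C^1$ on $[0,w]$. Differentiation gives $\mathcal LW=0$, $\mathcal LV=1$ and $\mathcal LR=W$ almost everywhere on $(0,\infty)$. Substituting these functions in (3) yields $W(w)>0$ and

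$$\begin{gathered}
u(y)=\mathbf E_y[z^{N_\sigma};U],\qquad A=u(h)+\lambda\,\mathbf E_h\int_0^\sigma z^{N_t}dt,\\
B(y)=\mathbf E_y\int_0^\sigma z^{N_t}u(Y_t)\,dt=\mathbf E_y[\sigma z^{N_\sigma};U].
\end{gathered}\tag{4}$$

The last equality is the Markov property.

The values of $Y$ just after its jumps form a random walk with steps $g/\lambda-1$, where $g$ is a standard exponential. Almost surely, its first $k$ steps land in $[0,h]$ exactly when the $k$-th jump precedes $\sigma$. Each interval between jumps that begins before $\sigma$ either ends by time $\sigma$ or contains the exit through $w$. These cases give the two terms of $A$ in (4). Hence

$$A=\sum_{k\ge0}z^k\Pr(\text{the walk from }h\text{ stays in }[0,h]\text{ for }k\text{ steps}).\tag{5}$$

*Step 2: a change of variables.* Fix $y\in[0,w)$ and $d\ge1$. Put $c=d+h-y$ and $\lambda_d=x_d/c$. Let $\mathcal E_d$ be the event that $y+x_k/\lambda_d-k\in[0,h]$ for $1\le k<d$.

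The vector $(x_1,\dots,x_d)$ has density $e^{-x_d}$. Substitute $x_d=\lambda c$ and $x_k=\lambda t_k$ for $k<d$. The density becomes

$$c\,\lambda^{d-1}e^{-\lambda c},\qquad 0<t_1<\dots<t_{d-1}<c.$$

Apart from the factor $c$, this is the density for $N$ to have exactly the jumps $t_1,\dots,t_{d-1}$ in $[0,c]$. The event $\mathcal E_d$ becomes $U\cap\{N_\sigma=d-1\}$, on which $\sigma=c$. By (4), every measurable $\varphi\ge0$ therefore satisfies

$$\sum_{d\ge1}z^d\,\mathbf E[\varphi(\lambda_d);\mathcal E_d]=z\int_0^\infty\varphi(\lambda)B(y)\,d\lambda.\tag{6}$$

*Step 3: the largest slope.* Let $m\ge1$. A slope $\alpha$ is feasible for $x_0,\dots,x_m$ exactly when the residuals $\delta_k=\alpha x_k-k$ have range at most $h$. Equivalently,

$$\frac{j-i-h}{x_j-x_i}\le\alpha\le\alpha_{ij}:=\frac{j-i+h}{x_j-x_i}\qquad(0\le i<j\le m).\tag{7}$$

The $\alpha_{ij}$ are almost surely distinct. Exactly one of them is feasible if the block is coverable, and none is otherwise. Thus

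$$\Pr(I_{\mathsf O}>m)=\sum_{0\le i<j\le m}\Pr(\alpha_{ij}\text{ is feasible}).$$

At slope $\alpha_{ij}=1/\lambda$ we have $\delta_j-\delta_i=h$. Feasibility then means that every $\delta_k-\delta_i$ lies in $[0,h]$. Between $i$ and $j$, this is a shifted copy of $\mathcal E_{j-i}$ with $y=0$.

Condition on the gaps between $i$ and $j$. The sequences $\delta_{j+k}-\delta_i$ and $h+\delta_i-\delta_{i-k}$ are then independent copies of the walk in (5). Write $z^m=z^iz^{j-i}z^{m-j}$. Summing over $i$ and $m-j$ gives $A^2$, and summing over $j-i$ by (6) gives (2). ∎

We now bound the integral. **Through the end of Theorem 7, take $z=1$.** Define

$$\Lambda(s)=\frac{s}{1-e^{-s}},\qquad\mu(s)=\frac{\Lambda(s)-1}{s}.$$

The function $\Lambda$ is convex, and both $\Lambda'$ and $\mu$ increase from $0$ to $1$ on $\mathbb R$. Also, $\mu(s)+\mu(-s)=1$ and $\Lambda'(s)=\Lambda(s)\mu(-s)$.

Substitute $\lambda=\Lambda(\theta)$, ignoring the single point $\theta=0$. Put

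$$\lambda^*=\Lambda(-\theta)=\lambda e^{-\theta},\qquad p=\frac1{\lambda-1},\qquad p^*=\frac1{1-\lambda^*}.$$

Both $p$ and $p^*$ have the sign of $\theta$. Since $\lambda+\lambda^*\ge2$ and $\lambda\lambda^*\le1$, we have $0\le p^*-p\le1$.

For $a\ge1$, define

$$q(x)=px\coth\frac{\theta x}2+(p^*-p)\frac{\Lambda(\theta x)}\theta,\qquad u_a(x)=\frac{e^{\theta x}-1}{e^{\theta a}-1},$$

$$v_a(x)=u_a(x)\big(q(a)-q(x)\big),\qquad A_a=p\big(\Lambda(a\theta)-1\big),\qquad D_a=\frac{\Lambda(a\theta)}{a\lambda}.$$

**Lemma 4 (Comparison).** Let $b=w+1$. For $0\le y\le w$,

$$u_w(y)\le u(y)\le u_b(y+1),\qquad v_w(y)\le B(y)\le v_b(y+1),\qquad0\le A_w-D_w\le A\le A_b.$$

*Proof.* We have $\mathcal Le^{\theta x}=0$, $\mathcal Lx=1-\lambda$ and $\mathcal L(xe^{\theta x})=(1-\lambda^*)e^{\theta x}$. Moreover, $(e^{\theta x}-1)q(x)=x(p+p^*e^{\theta x})$. With $e_a(x)=p(x-au_a(x))$, it follows that

$$\mathcal Lu_a=0,\qquad\mathcal Le_a=-1,\qquad\mathcal Lv_a=-u_a.$$

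At $x=a$, the functions $u_a,e_a,v_a$ equal $1,0,0$. Each is nonpositive on $[-1,0]$ and nonnegative on $[0,a]$:

- $u_a$ is increasing and vanishes at $0$.
- $e_a$ is concave and vanishes at $0$ and $a$.
- The first term of $q$ increases with $|x|$, and the second increases with $x$. Hence $q(x)\le q(a)$ for $|x|\le a$.

Outside $U$ we have $Y_\sigma\in[-1,0)$. Apply (3) to the three functions with $a=w$, and then to their translates $x\mapsto f(x+1)$ with $a=b$. Together with (4), this gives the bounds on $u$ and $B$, and also $e_w(y)\le\mathbf E_y\sigma\le e_b(y+1)$.

Finally, $u_a(a-1)=1-D_a$, so $u_a(a-1)+\lambda e_a(a-1)=A_a-D_a$. The bounds on $A$ follow from (4). ∎

**Lemma 5 (Rescaling).** The function $\eta(\theta)=2/\theta-p$ decreases from $1$ to $0$. Consequently $\Lambda'\le2\mu^2$. If $\Phi\ge0$ is bounded and $\mathcal J(\Phi):=2\int_{\mathbb R}\Phi(s)s^{-2}ds$ is finite, then

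$$a^2\mathcal J(\Phi)-a\sup\Phi\le\int_0^\infty a\,\Phi(a\theta)\,p^2\,d\lambda\le a^2\mathcal J(\Phi).\tag{8}$$

*Proof.* The formula $\eta=(2\mu(\theta)-1)/(\theta\mu(\theta))$ shows that $\eta$ is smooth at $0$ and has the stated limits. For $\theta>0$, it decreases because $\mu$ increases and

$$\frac{2\mu(\theta)-1}\theta=\sum_{k\ge1}\frac4{\theta^2+4\pi^2k^2}.$$

In general, $\eta'=(\Lambda'/\mu^2-2)/\theta^2$. For $\theta=-t<0$, the inequality $\eta'\le0$ is therefore

$$t^2\big((t-1)e^t+1\big)\le2(e^t-1-t)^2.$$

Both power series start at $t^4$. For $k\ge4$, the coefficients of $t^k/k!$ satisfy $k(k-1)(k-3)\le2^{k+1}-4k-4$. This is checked directly for $k\le7$, and follows from $k^3\le2^{k+1}$ for $k\ge8$.

Finally, $p^2d\lambda=2\theta^{-2}d\theta+d\eta$, and $-d\eta$ is a probability measure. This proves (8). ∎

We will apply (8) to $\Phi_*=(\Lambda-1)^2\omega$ and $\Phi_r=(\Lambda-1)\Gamma_r$, where $\frac13\le r\le\frac12$ and

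$$\omega(s)=\frac{\Lambda''(s)}{\Lambda(s)}=\int_0^1\frac{(e^{st}-1)(e^{s(1-t)}-1)}{(e^s-1)^2}\,dt,\qquad
\Gamma_r(s)=\frac{e^{rs}-1}{e^s-1}\Big(\coth\frac s2-r\coth\frac{rs}2\Big).$$

**Lemma 6 (Two Integrals).** The function $\Gamma_r$ has the sign of $s$, and $|\Gamma_r|\le1-r$. Moreover, $0\le\Phi_*\le1$, $0\le\Phi_r\le1-r$, and

$$\mathcal J(\Phi_*)=\frac{\kappa_{\mathsf O}}4,\qquad\mathcal J(\Phi_{1/2})=\frac{\kappa_{\mathsf S}}4,\qquad\mathcal J(\Phi_r)\ge\frac{\kappa_{\mathsf S}}4-6\ln2\,\Big(r-\frac12\Big)^2.$$

*Proof.* The derivative of $t\coth t$ has the sign of $t$ and absolute value at most $1$. So the bracket in $\Gamma_r$ has the sign of $s$ and absolute value at most $1-r$. The prefactor lies in $[0,1]$.

For $s<0$, the bounds on $\Phi_*$ and $\Phi_r$ follow from $|\Lambda-1|\le1$ and $0\le\omega\le1$. For $s>0$, use $\Lambda-1\le s$, together with $\omega\le1/(e^s-1)\le s^{-2}$ and $\Gamma_r\le(1-r)e^{-s/2}$.

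To evaluate the integrals, put $\xi_1=1/(e^s-1)$, $\xi_0=1+\xi_1$ and $\xi_2=(e^s+1)/(e^s-1)^2$. Then

$$\frac{\Phi_*}{s^2}=\xi_0^2\xi_2-\frac{2(\xi_0\xi_2+\xi_0^2\xi_1)}s+\frac{\xi_2+4\xi_0\xi_1}{s^2}-\frac{2\xi_1}{s^3},$$

$$\frac{\Phi_r}{s^2}=\Big(\frac{\xi_0}s-\frac1{s^2}\Big)\big(\xi_2(e^{rs}-1)-r\xi_1(e^{rs}+1)\big).$$

Both are regular at $0$. At $s_k=2\pi ik$, with $t=s-s_k$, the principal parts are

| $\xi_1$ | $\xi_2$ | $\xi_0\xi_1$ | $\xi_0\xi_2$ | $\xi_0^2\xi_1$ |
|---|---|---|---|---|
| $t^{-1}$ | $2t^{-2}-t^{-1}$ | $t^{-2}$ | $2t^{-3}$ | $t^{-3}+t^{-2}/2$ |

and $\xi_0^2\xi_2$ has residue zero. For $k\ge1$, the two residues are therefore

$$-\frac{20}{s_k^3}\qquad\text{and}\qquad(e^{rs_k}-1)\Big(\frac{1-2r}{s_k^2}+\frac6{s_k^3}\Big).$$

Move the contour to $\operatorname{Im}s=(2L+1)\pi$ and let the integer $L$ tend to infinity. On these lines, the coefficients of $1/s$ decay exponentially in $|\operatorname{Re}s|$, and those of $1/s^2$ and $1/s^3$ are bounded. Only $\xi_0^2\xi_2$ contributes in the limit. Its integral is $\int_0^\infty v(1-v)(1+v)^{-4}dv=-1/6$.

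Summing the residues and taking real parts gives

$$\mathcal J(\Phi_*)=\frac{10\zeta(3)}{\pi^2}-\frac13,\qquad\mathcal J(\Phi_r)=H(r)+\frac{1-2r}6H'(r),$$

where $H(r)=3\pi^{-2}\sum_{k\ge1}(1-\cos2\pi kr)/k^3$. Here $H(\frac12)=\kappa_{\mathsf S}/4$ and $H'(\frac12)=0$. On $[\frac13,\frac12]$ we have $H''(r)=-12\ln(2\sin\pi r)\in[-12\ln2,0]$. Thus $H'\ge0$ there, and Taylor's theorem gives the last inequality. ∎

**Theorem 7 (Sharp Bounds for Uniform Keys).** For every $\epsilon\ge1$,

$$\kappa_{\mathsf O}\epsilon^2\le C_{\mathsf O}(\epsilon)\le\kappa_{\mathsf O}(\epsilon+2)^2.$$

For every $n$, uniform keys satisfy $n/C_{\mathsf O}\le\mathbf E[M_n^{\mathsf O}]\le n/C_{\mathsf O}+1$.

*Proof.* By definition, $B(0)=\int_0^wu(y)u(w-y)\,dy$.

*Lower bound.* Put $s=w\theta$. Lemma 4 gives $B(0)\ge w\,\omega(s)$ and $A^2\ge A_w^2-2A_wD_w$. By (2) and (8),

$$C_{\mathsf O}\ge1+\frac{\kappa_{\mathsf O}w^2}4-w-2\int_{\mathbb R}\frac{\mu(s)\mu(-\theta)}{\mu(\theta)}\Lambda''(s)\,ds.$$

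The fraction is at most $1$, since $\mu(s)\le\mu(\theta)$ for $\theta<0$ and $\mu(-\theta)\le\mu(\theta)$ for $\theta>0$. Also $\int\Lambda''=1$. Hence

$$C_{\mathsf O}\ge\kappa_{\mathsf O}\epsilon^2+(\kappa_{\mathsf O}-2)\epsilon+\kappa_{\mathsf O}/4-2\ge\kappa_{\mathsf O}\epsilon^2.$$

*Upper bound.* Now put $s=b\theta$, where $b=2\epsilon+2\ge4$, and let $\chi(\theta)=(e^\theta-1)/\theta$. Since $u_b(y+1)=u_b(y)+\chi(\theta)u_b'(y)$,

$$B(0)\le\int_0^bu_b(y+1)u_b(b-y)\,dy=b\,\omega(s)+\chi(\theta)\Lambda'(-s).$$

Using $A\le A_b$ and $p^2d\lambda\le2\theta^{-2}d\theta$, we obtain

$$C_{\mathsf O}\le1+\frac{\kappa_{\mathsf O}b^2}4+2b\int_{\mathbb R}\mu(s)^2\Lambda'(-s)\chi(s/b)\,ds.$$

The even part of $\mu(s)^2\Lambda'(-s)$ is the derivative of $\frac12s\mu(s)\mu(-s)$. So the integral without $\chi$ equals $1$. As $\chi\le1$ on the negative axis, including $\chi$ adds at most

$$\int_0^\infty\Lambda'(-s)\big(\chi(s/4)-1\big)ds=\frac14\int_0^\infty\Lambda(-s)\chi'(s/4)\,ds\le\frac18\int_0^\infty e^{-s/2}e^{s/4}ds=\frac12.$$

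Therefore $C_{\mathsf O}\le1+\kappa_{\mathsf O}b^2/4+3b\le\kappa_{\mathsf O}(\epsilon+2)^2$.

*Segment count.* By affine invariance, we may use the keys $x_0,\dots,x_{n-1}$. Each segment starts at a stopping time of the gap sequence, so the segment lengths on the infinite sequence are i.i.d. By Wald's identity, $C_{\mathsf O}\mathbf E[M_n^{\mathsf O}]-n$ is the expected number of keys beyond $x_{n-1}$ in the segment containing $x_{n-1}$. These keys form a coverable block starting at $x_n$. Their expected number thus lies in $[0,C_{\mathsf O}]$. ∎

### C. Segment Coverage for Arbitrary Keys

We will use one deterministic fact. Deleting a key increases $M^{\mathsf O}$ by at most one, and inserting a key increases it by at most two. To see this, split the affected segment, isolate the new key if there is one, and shift the later intercepts.

**Theorem 8 (Segment Coverage for Every Density).** Let $F$ have any density $f$. For every fixed $\epsilon\ge1$ and $\mathcal A\in\{\mathsf O,\mathsf S,\mathsf G\}$, as $n\to\infty$,

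$$\frac{M_n^{\mathcal A}}n\to\frac1{C_{\mathcal A}(\epsilon)}\ \text{ in }L^1,\qquad\mathbf E\Big[\frac n{M_n^{\mathcal A}}\Big]\to C_{\mathcal A}(\epsilon).$$

The length of a segment started at a uniformly chosen key converges in distribution to $I_{\mathcal A}$.

*Proof.* Note that $C_{\mathcal A}\le C_{\mathsf O}<\infty$. Let $J$ be the rank of $K_1$. It is uniform on $\{1,\dots,n\}$ and independent of the sorted keys.

By Lebesgue's differentiation theorem, $F'(x)=f(x)\in(0,\infty)$ for $F$-almost every $x$. At such a point,

$$n\big[F\big(x+t/(nf(x))\big)-F(x)\big]\to t\qquad(t>0).$$

Given $K_1=x$, the positive points among $nf(x)(K_j-x)$ therefore converge to a unit Poisson process. For fixed $L$, the window $K_{(J)},\dots,K_{(J+L-1)}$ thus exists with probability tending to one. After an affine map, it converges in distribution to $x_0,\dots,x_{L-1}$.

Every decision on a sub-block compares finitely many lower and upper slope bounds, and ties have probability zero in the limit. These decisions therefore converge jointly in distribution. This proves the last assertion.

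Let $Z$ count the segments of the full run that start in the window, truncating the window at rank $n$ if necessary. Let $Z_j$ count the segments obtained by running $\mathcal A$ on the window with its first $j$ keys removed. Fix $d<L$. If the first $d$ keys of the window are not coverable, one of them starts a segment of the full run. In that case,

$$\min_{j<d}Z_j\le Z\le d+\max_{j<d}Z_j.$$

On the limiting sequence, the renewal law of large numbers gives $Z_j/L\to1/C_{\mathcal A}$ for every $j$. Hence

$$\limsup_{L\to\infty}\limsup_{n\to\infty}\mathbf E\big|Z/L-1/C_{\mathcal A}\big|\le\Pr(I_{\mathsf O}\ge d).$$

The right side tends to zero as $d\to\infty$. Given the sorted keys, the mean of $Z/L$ differs from $M_n^{\mathcal A}/n$ by at most $L/n$. Jensen's inequality now gives the $L^1$ convergence.

Replacing one sample changes $M_n^{\mathsf O}$ by at most three. McDiarmid's inequality [13] gives $\Pr(M_n^{\mathsf O}\le\mathbf EM_n^{\mathsf O}-t)\le e^{-2t^2/(9n)}$. So $n/M_n^{\mathsf O}\le2C_{\mathsf O}$ except with exponentially small probability. Since $n/M_n^{\mathcal A}\le n/M_n^{\mathsf O}\le n$, the ratios are uniformly integrable, and their means converge. ∎

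We next drop the density assumption. Let $P_n(\gamma)$ be the least number of intervals partitioning $\mathbb R$ such that, on each, $nF$ is within $\gamma$ of an affine function.

**Theorem 9 (Arbitrary Continuous Distributions).**

(i) For every continuous $F$, every $n$, and every $\gamma>0$ with $\epsilon'=\epsilon-2\gamma\ge1$,

$$\mathbf E[M_n^{\mathsf O}]\le\frac n{C_{\mathsf O}(\epsilon')}+P_n(\gamma)+2ne^{-2\epsilon'}.$$

(ii) With the supremum over all continuous $F$,

$$\limsup_{n\to\infty}\ \sup_F\frac n{\mathbf E[M_n^{\mathsf O}]}=(1+o(1))\,\kappa_{\mathsf O}\epsilon^2\qquad(\epsilon\to\infty).$$

(iii) For the middle-thirds Cantor distribution and $n\ge16\epsilon+8$, we have $\mathbf E[M_n^{\mathsf O}]\ge n/(40\epsilon+20)$.

Part (ii) uses two known results. Let $X$ be standard Brownian motion, and let $\mathcal D_t(g)$ be the uniform distance on $[0,t]$ from $g$ to the affine functions.

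- The time $\tau=\inf\{t:\mathcal D_t(X)>1\}$ has mean $\kappa_{\mathsf O}$ [6], [7, Theorem 3.1].
- A centered Gaussian vector gives a translate of a symmetric convex set no more probability than the set itself (Anderson [14]).

*Proof of (i).* The values $y_i=nF(K_{(i)})$ are sorted uniform keys on $[0,n]$. Call key $i$ *dense* if $j-i>2\epsilon'+2(y_j-y_i)$ for some $j>i$.

Adding keys preserves denseness, and a unit Poisson process $N$ has at least $n-1$ points in $[0,n]$ with probability at least $1/2$. A given sample is therefore dense with probability at most

$$2\Pr\Big(\sup_t\,(N_t-2t)>2\epsilon'\Big)\le2e^{-2\epsilon'},$$

because $e^{N_t-2t}$ is a supermartingale.

Take an optimal $\epsilon'$-PLA of the $y_i$. Cut it after every dense key and at the $P_n(\gamma)-1$ interval boundaries. By (7), each resulting block has a feasible slope in $[0,2]$. Composing its line with the affine approximation of $nF$ adds at most $2\gamma$ to the error. Theorem 7 completes the count.

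*Proof of (ii).* Uniform keys give the lower bound. For the upper bound, let $C^*$ be the supremum, over strictly increasing $\psi:[0,\infty)\to\mathbb R$, of the expected length of the first optimal segment on $\psi(x_0),\psi(x_1),\dots$. We first show that $C^*\le(1+o(1))\kappa_{\mathsf O}\epsilon^2$.

Let $N$ count the points $x_1,x_2,\dots$. Let $E_T$ be the event that some $\phi\in\operatorname{span}(1,\psi)$ satisfies $|\phi-N|\le\epsilon+1$ on $[0,T]$. Every such $\phi$ is monotone, so coverability of keys $0,\dots,m$ implies $E_T$ for all $T\le x_m$. The events $E_T$ are adapted and decreasing. The compensation formula thus bounds the expected length by $1+\int_0^\infty\Pr(E_T)\,dT$.

*A uniform tail.* Consider the increments $\Delta_1,\Delta_2$ over two adjacent intervals of length $\epsilon^2$ in $[0,T]$. Choose $r\in(0,1)$ with $(1-r)\Delta_1\psi=r\Delta_2\psi$. Then $E_T$ forces

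$$|(1-r)\Delta_1N-r\Delta_2N|\le2(\epsilon+1).$$

Condition on the increment with the smaller coefficient. The other increment, a Poisson variable of mean $\epsilon^2$, must fall in a given interval of length at most $8(\epsilon+1)$. For large $\epsilon$, the central limit theorem bounds this probability by an absolute constant $p_0<1$. Disjoint pairs are independent, so $\Pr(E_{t\epsilon^2})\le p_0^{\lfloor t/2\rfloor}$ for every $\psi$.

*A fixed time.* Fix $t,L>0$, and use the uniform norm on $[0,t]$. Put $Z(s)=N_{\epsilon^2s}/\epsilon-\epsilon s$ and $\mathcal V=\operatorname{span}(1,\psi(\epsilon^2\,\cdot))$. On $E_{t\epsilon^2}\cap\{\|Z\|\le L\}$, some $\phi\in\mathcal V$ satisfies

$$\|\phi-\epsilon s-Z\|\le1+1/\epsilon,\qquad\|\phi-\epsilon s\|\le L+2.$$

If this event is nonempty, fix a deterministic $\phi_0=\epsilon s+g\in\mathcal V$ with $\|g\|\le L+2$. For large $\epsilon$ it is nonconstant, so $\phi=(1+a)\phi_0+c$ for some $a,c$.

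Evaluating $\|a\phi_0+c\|\le2L+4$ at $0$ and $t$ gives $a=O_{t,L}(1/\epsilon)$. Now $\phi-\epsilon s$ equals $g+ag$ plus an affine function. Hence $\mathcal D_t(Z-g)\le1+O_{t,L}(1/\epsilon)$.

By Donsker's theorem, we may couple $Z$ and $X$ so that $\|Z-X\|\to0$ in probability. This coupling does not involve $\psi$. Anderson's inequality, applied on finite sets of times increasing to a dense set, gives

$$\Pr(\mathcal D_t(X-g)\le1+\delta)\le\Pr(\mathcal D_t(X)\le1+\delta).$$

Let $\epsilon\to\infty$, and then $\delta\to0$ and $L\to\infty$. We obtain $\limsup_\epsilon\sup_\psi\Pr(E_{t\epsilon^2})\le\Pr(\tau\ge t)$. The uniform tail lets us integrate over $t$, which proves the bound on $C^*$.

*Counting segments.* Take $\psi(x)=F^{-1}(x/n)$ on $(0,n-1]$, and extend it strictly increasingly to the right. Run OptimalPLA from $\psi(x_1)$. Each segment starts at a stopping time, so its conditional mean length is at most $C^*$.

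Let $M'$ count the segments that start at some $x_i\le n-1$. They cover all keys with $x_i\le n-1$, so $n-1\le C^*\mathbf E[M']$. An expected $O(\sqrt n)$ insertions and deletions turn an i.i.d. sample of size $n$ into this key set. Thus $\mathbf E[M_n^{\mathsf O}]\ge(n-1)/C^*-O(\sqrt n)$, uniformly in $F$.

*Proof of (iii).* Choose $k\ge0$ with $L=n2^{-k}\in[16\epsilon+8,32\epsilon+16)$. Consider one of the $2^k$ Cantor intervals of length $3^{-k}$. By Chebyshev's inequality and a union bound, with probability at least $1-4/L-2e^{-L/2}\ge4/5$, it holds more than $8\epsilon+4$ keys and both its outer thirds are occupied.

Suppose a line of slope $\alpha$ covered these keys. The consecutive keys on either side of the middle third would give $|\alpha|3^{-k-1}\le1+2\epsilon$. The number of keys would then be at most $1+|\alpha|3^{-k}+2\epsilon\le8\epsilon+4$, a contradiction. So a segment starts in each such interval, and $\mathbf E[M_n^{\mathsf O}]\ge4n/(5L)$. ∎

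**Remarks.** Parts (ii) and (iii) limit every $\epsilon$-PLA algorithm. Together with the $2\epsilon$ bound of [2], part (iii) gives coverage $\Theta(\epsilon)$, so continuity alone does not imply a quadratic bound. Part (i) replaces the near-linearity assumption of [5] by the additive cost $P_n(\gamma)$.

### D. Extension to Other $\epsilon$-PLA Algorithms

**Theorem 10 (Exact Coverage of Greedy $\epsilon$-PLA).** For $0<z\le1$,

$$\Psi_{\mathsf S}(z)=1+z\int_0^\infty A\,B(\epsilon)\,d\lambda,\qquad\Psi_{\mathsf G}(z)=1+z\int_0^\infty A\,\widetilde B\,d\lambda,$$

where

$$\widetilde B=we^{-\lambda w}+2\lambda z\int_0^{w/2}e^{-2\lambda t}\Big[t\,u\big(t+\epsilon-\tfrac12\big)+B\big(t+\epsilon-\tfrac12\big)\Big]dt.$$

Moreover, $C_{\mathsf S}$ and $C_{\mathsf G}$ satisfy (1).

*Proof.* *Exact laws.* SwingFilter requires $\epsilon+\alpha x_k-k\in[0,h]$. If a block is accepted, its largest feasible slope is $(d+\epsilon)/x_d$ for an almost surely unique $d$. The keys after $d$ contribute the factor $A$ by (5). Equation (6) with $y=\epsilon$ gives the formula.

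For GreedyPLA, put $x_k'=x_k-x_1/2$. The residual of key $0$ is opposite to that of key $1$. The constraints are therefore $w/2+\alpha x_k'-k\in[0,h]$ for $k\ge1$. The density of $(x_1',\dots,x_d')$ is $2e^{-x_1'}e^{-x_d'}$. So (6) holds with $B(y)$ replaced by

$$\mathbf E_{w/2}\big[2e^{-\lambda\min(t_1,\sigma)}\sigma z^{N_\sigma};U\big],$$

where $t_1$ is the first jump time. Conditioning on $t_1$ gives $\widetilde B$.

*Lower bound for SwingFilter.* From now on, $z=1$. Put $s=w\theta$ and $r=\epsilon/w\in[\frac13,\frac12)$. The second term of $q$ is increasing, so Lemma 4 gives $B(\epsilon)\ge wp\,\Gamma_r(s)\ge0$. Since $p\,d\lambda/\lambda=(1/\theta-\eta)\,d\theta$,

$$C_{\mathsf S}\ge1+\int_0^\infty w\,\Phi_r(s)p^2d\lambda-\int_{\mathbb R}\Lambda(s)\Gamma_r(s)\Big(\frac1s-\frac{\eta(s/w)}w\Big)ds.$$

The function $\Lambda(s)\Gamma_r(s)/s$ has the smooth antiderivative $r\xi_1-\xi_0\xi_1(e^{rs}-1)$, so its integral is $r$. The last integral is thus at most

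$$r+\frac{1-r}w\int_{-\infty}^0\Lambda(s)\,ds\le\frac12+\frac29\cdot\frac{\pi^2}6<1.$$

By Lemmas 5 and 6,

$$C_{\mathsf S}\ge\kappa_{\mathsf S}\epsilon^2+(\kappa_{\mathsf S}-1)\epsilon+\kappa_{\mathsf S}/4-1-\tfrac32\ln2\ge\kappa_{\mathsf S}\epsilon^2.$$

The bound $C_{\mathsf S}\ge\kappa_{\mathsf S}\epsilon^2$ also holds for $0<\epsilon<1$. In that range, the chord through the first and third points covers the second with probability $\epsilon$, so $C_{\mathsf S}\ge2+\epsilon$.

*Upper bound for SwingFilter.* With $s=b\theta$, Lemma 4 gives

$$B(\epsilon)\le v_b(b/2)=bp\,\Gamma_{1/2}(s)+\frac{(p^*-p)\,b}{8\cosh^2(s/4)}.$$

Lemma 5 gives $A_b\,d\lambda=\mu(s)\Lambda'(\theta)\mu(\theta)^{-1}ds\le2\mu(s)\,ds$. By symmetry, $\int_{\mathbb R}\mu(s)\cosh^{-2}(s/4)\,ds=4$. Using $p^*-p\le1$ and (8), we obtain

$$C_{\mathsf S}\le1+\kappa_{\mathsf S}(\epsilon+1)^2+2(\epsilon+1)\le\kappa_{\mathsf S}(\epsilon+2)^2.\tag{9}$$

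*Bounds for GreedyPLA.* Take Poisson points $x_1<x_2<\cdots$ and an independent standard exponential $g$. Insert $g$ as an extra point if $g<x_1$. By memorylessness, the resulting sequence has the law of $(x_k')_{k\ge1}$. Measured from GreedyPLA's pivot, the point $x_k$ now has target height $k\pm\frac12$, whereas its SwingFilter target is $k$.

A positive slope that SwingFilter accepts at error $\epsilon-\frac12$ therefore covers the same points for GreedyPLA at error $\epsilon$. It also covers the extra point, since $0\le\alpha g\le\alpha x_1\le\epsilon+\frac12$. Conversely, a slope that GreedyPLA accepts is accepted by SwingFilter at error $\epsilon+\frac12$. Hence

$$C_{\mathsf S}(\epsilon-\tfrac12)\le C_{\mathsf G}(\epsilon)\le C_{\mathsf S}(\epsilon+\tfrac12)+1.$$

The left side is at least $\kappa_{\mathsf S}(\epsilon-\frac12)^2$. By the first inequality in (9), the right side is at most $\kappa_{\mathsf S}(\epsilon+\frac32)^2+2\epsilon+5\le\kappa_{\mathsf S}(\epsilon+2)^2$. ∎

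## IV. Related Work

**Learned Index Structures.** Quadratic coverage was first derived for independent gaps [4] and then studied for independent keys [5]. The closest work is [7], which also uses locally exponential spacings and renewal theory, and goes on to analyze the upper index layers. Croquevielle et al. [17] relate query-time lower bounds to the approximation error of the distribution function. Chen [8] studies the original Swing filter, which restarts at a fitted endpoint. Our results do not concern that version.

**Brownian Approximation.** The time $\tau$ appears in the work of Creutzig, Müller-Gronbach and Ritter [15] on free-knot splines. Chen [6] evaluates its moments and those of its anchored version, using a density for ordered extrema. The values of $\kappa_{\mathsf O}$ and $\kappa_{\mathsf S}$ belong to that work and [7]. Lemma 6 recovers them in the form needed for the finite-$\epsilon$ inequalities.

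**Probabilistic Tools.** Counting a geometric event through its supporting pairs is a classical device for random convex hulls [16]. The function $W$ is the scale function of a Poisson process with drift, familiar from Erlang's formula for the M/D/1 queue. The exit identities behind (4) are standard [12, Chapter 8].

## V. Conclusion

For i.i.d. keys with a density, the limiting segment coverage depends only on $\epsilon$ and the fitting algorithm. We computed it exactly for three algorithms and bounded it, with sharp leading constants, at every $\epsilon\ge1$. Other continuous distributions can make the coverage much smaller, but none improves the optimal leading constant. It remains open whether uniform keys maximize the limiting coverage at each fixed $\epsilon$.
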